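# A Reverse Šidák Inequality and the Largest Gain over Bonferroni for RMST-Based Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple contrast tests for the restricted mean survival time (RMST) use the dependence between the local test statistics to improve on the Bonferroni correction. We ask how large this improvement can be, for two-sided tests, a fixed number of independently censored groups and growing sample sizes. First, we prove a reverse Šidák inequality. It bounds the Gaussian probability of an intersection of symmetric convex cylinders from above, with exponents governed by squared correlations. Second, we answer the question exactly for every family of pairwise comparisons and every level $\alpha$. If the graph of the comparisons has vertex cover number $v$, the supremum of the common local level over all survival distributions, censoring distributions and allocations is $1-(1-\alpha)^{1/v}$. The limit extends to other methods. No simultaneous confidence intervals that keep their coverage under local alternatives can have a smaller common critical value. No level-$\alpha$ test can reliably detect a standardized effect well below $\sqrt{2\log v}$ in every comparison. Finally, we bound the gain for factorial effects of any rank and for grand-mean contrasts in terms of the largest variance ratio.

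*Keywords:* Bonferroni correction; Brascamp–Lieb inequality; Effective number of tests; Restricted mean survival time; Vertex cover.

## 1 Introduction

Survival studies with several groups usually raise several questions at once. The restricted mean survival time (RMST) is a convenient estimand for them, because its contrasts remain meaningful when hazards are not proportional. Munko et al. [1] developed multiple Wald-type tests for such contrasts. Following the balanced approach of Beran [2] and Bühlmann [3], they test all local hypotheses at one common local level. A groupwise bootstrap makes this level as large as the family-wise error rate permits. Their simulations show only small power differences to Bonferroni-corrected permutation tests. Since the dependence between the statistics changes with the survival distributions, the censoring and the allocation, this leaves open how large the advantage can become.

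The smallest possible gain is well studied. The inequalities of Šidák [4] and Royen [5] show that $L$ hypotheses can always be tested at the local level $1-(1-\alpha)^{1/L}$. For all-pairs comparisons, Hayter [6] proved that equal variances are the worst case.

Less is known about the largest gain. Somerville [7] conjectured that a certain limiting configuration of sample sizes makes the Tukey–Kramer procedure most conservative, and Seo and Nishiyama [8] studied upper bounds for its multivariate version. Effective numbers of tests computed from correlation matrices [9, 10] are popular, but they are approximations. The strongest explicit general bound of product form that we know is the Gaussian Hölder inequality of Chen et al. [11], which is equivalent to the geometric Brascamp–Lieb inequality. It does not use the symmetry of two-sided tests, and it falls short of the answer already for five groups compared along a cycle.

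Our first result strengthens that inequality for symmetric convex acceptance regions. Our second result uses it to find the largest asymptotic local level for every family of pairwise comparisons. The answer depends only on the smallest number of groups that meet all comparisons. We then show that this number also limits simultaneous confidence intervals and tests built by other methods.

Section 2 describes the model and states the inequality. Section 3 treats pairwise comparisons, and Section 4 treats arbitrary procedures. Section 5 applies the inequality to factorial and grand-mean hypotheses, and Section 6 discusses the scope of the results. The proofs are collected in the supplement.

## 2 Statistical Framework

Throughout, $\mathbf Z\sim\mathcal N_k(\mathbf 0,\mathbf I)$, $\Phi$ is the standard normal distribution function and $\alpha\in(0,1)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\preceq$ for the Loewner order.

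### 2.1 Factorial Survival Setup

We work in the model of [1]. Group $i\in\{1,\dots,k\}$ has $n_i$ individuals with survival times $T_{ij}\sim S_i$ and censoring times $C_{ij}\sim G_i$, all independent. We observe $X_{ij}=\min\{T_{ij},C_{ij}\}$ and $\delta_{ij}=1\{T_{ij}\le C_{ij}\}$. Ties are permitted. With $n=\sum_i n_i$, we assume $n_i/n\to\kappa_i\in(0,1)$.

Let $A_i$ be the cumulative hazard function and $y_i(x)=P(X_{i1}\ge x)$. The horizon $\tau$ satisfies $y_i(\tau)>0$ and $P(T_{i1}<\tau)>0$ for all $i$. The RMSTs are $\mu_i=\int_0^\tau S_i(t)\,dt$. Their Kaplan–Meier estimators satisfy $\sqrt n(\widehat{\boldsymbol\mu}-\boldsymbol\mu)\xrightarrow{d}\boldsymbol\Sigma^{1/2}\mathbf Z$, where $\boldsymbol\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_k^2)$ and

$$
\sigma_i^2=\frac1{\kappa_i}\int_{[0,\tau)}\Big(\int_x^\tau S_i(t)\,dt\Big)^2\frac{dA_i(x)}{(1-\Delta A_i(x))\,y_i(x)}\in(0,\infty). \tag{1}
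$$

### 2.2 The Local Level and the Effective Number of Tests

Consider hypotheses $\mathcal H_{0,\ell}:\mathbf H_\ell\boldsymbol\mu=\mathbf c_\ell$, $\ell\in\{1,\dots,L\}$, with nonzero contrast matrices $\mathbf H_\ell$. Let $\boldsymbol\Pi_\ell$ be the orthogonal projection onto the range of $\boldsymbol\Sigma^{1/2}\mathbf H_\ell'$. Under the global null hypothesis, the $L$ Wald-type statistics converge jointly in distribution to $(|\boldsymbol\Pi_\ell\mathbf Z|^2)_\ell$; see [1, Theorem 4].

Let $q_{\ell,1-\beta}$ be the $(1-\beta)$-quantile of $\chi^2_{\mathrm{rank}(\mathbf H_\ell)}$. The *local level* $\beta=\beta(\alpha,\boldsymbol\Sigma)$ is the solution of

$$
P\big(|\boldsymbol\Pi_\ell\mathbf Z|^2\le q_{\ell,1-\beta}\text{ for all }\ell\big)=1-\alpha .
$$

By the proof of [1, Theorem 6], the level chosen by the groupwise bootstrap converges in probability to $\beta$ when $n$ and the number of bootstrap samples tend to infinity. We define the *effective number of tests* $m_{\rm eff}$ by

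$$
(1-\beta)^{m_{\rm eff}}=1-\alpha .
$$

Royen's inequality [5] gives $m_{\rm eff}\le L$. A lower bound on $m_{\rm eff}$ limits the gain over the Bonferroni level $\alpha/L$, since $\beta\le-\log(1-\beta)$ implies

$$
\frac{\beta}{\alpha/L}\le\frac{L}{m_{\rm eff}}\cdot\frac{-\log(1-\alpha)}{\alpha}. \tag{2}
$$

For $\alpha=5\%$, the last factor is below $1.026$.

### 2.3 A Reverse Šidák Inequality

The following theorem is the source of our lower bounds on $m_{\rm eff}$.

**Theorem 1.** *Let $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_L$ be nonzero orthogonal projections in $\mathbb R^k$, let $w_1,\dots,w_L\ge0$ and put $\mathbf M=\sum_\ell w_\ell\boldsymbol\Pi_\ell$. Suppose that*

$$
\boldsymbol\Pi_\ell\mathbf M\boldsymbol\Pi_\ell\preceq\boldsymbol\Pi_\ell\quad\text{whenever }w_\ell>0. \tag{3}
$$

*Then, for all nonempty closed convex sets $K_\ell=-K_\ell$ in the range of $\boldsymbol\Pi_\ell$,*

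$$
P\big(\boldsymbol\Pi_\ell\mathbf Z\in K_\ell\text{ for all }\ell\big)\le\prod_{\ell:\,w_\ell>0} P\big(\boldsymbol\Pi_\ell\mathbf Z\in K_\ell\big)^{w_\ell}.
$$

*For the projections of Section 2.2, it follows that $m_{\rm eff}\ge\sum_\ell w_\ell$ for every $\alpha$.*

Chen et al. [11, Theorem 1(i)] obtain this conclusion for arbitrary measurable sets under the stronger condition $\mathbf M\preceq\mathbf I$. Theorem 1 says that, for symmetric convex sets, the condition has to be checked only on the ranges of the projections. Symmetry cannot be dropped. Two standard normal variables with a small correlation $\rho>0$ are both negative with probability $1/4+\arcsin(\rho)/(2\pi)$. This exceeds the value $2^{-2/(1+\rho^2)}=1/4+O(\rho^2)$ that the weights $w_1=w_2=1/(1+\rho^2)$ would give.

Our proof combines the variational formula of Boué and Dupuis [12] and Lehec [13] with the martingale representation that Eldan and Mikulincer [14] used for the Shannon–Stam inequality. Nakamura and Tsuji [15] showed earlier that symmetry improves the exponents in reverse hypercontractivity. Milman et al. [16] reduce forward-reverse Brascamp–Lieb inequalities for centered log-concave functions to Gaussian inputs, which may offer another route to Theorem 1.

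Now let every $\mathbf H_\ell$ be a row vector, and let $\mathbf H$ be the matrix with these rows. Put

$$
s_\ell^2=\mathbf H_\ell\boldsymbol\Sigma\mathbf H_\ell',\qquad \mathbf a_\ell=\boldsymbol\Sigma^{1/2}\mathbf H_\ell'/s_\ell,\qquad \xi_\ell=\mathbf a_\ell'\mathbf Z,\qquad \rho_{\ell j}=\mathbf a_\ell'\mathbf a_j .
$$

The $\xi_\ell$ are the limits of the studentized contrasts, and (3) reads $\sum_jw_j\rho_{\ell j}^2\le1$. Define

$$
m(\boldsymbol\Sigma)=\max_{\mathbf w\in[0,\infty)^L\setminus\{\mathbf 0\}}\frac{(\sum_\ell w_\ell)^2}{\sum_{\ell,j}w_\ell w_j\rho_{\ell j}^2}. \tag{4}
$$

**Corollary 1.** *For row vectors $\mathbf H_1,\dots,\mathbf H_L$ and every $z>0$,*

$$
P\big(\max_\ell|\xi_\ell|\le z\big)\le(2\Phi(z)-1)^{m(\boldsymbol\Sigma)} .
$$

*Moreover, for every $\alpha$,*

$$
m_{\rm eff}\ge m(\boldsymbol\Sigma)\ge\frac{[\mathrm{tr}(\mathbf H\boldsymbol\Sigma\mathbf H')]^2}{\mathrm{tr}[(\mathbf H\boldsymbol\Sigma\mathbf H')^2]}. \tag{5}
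$$

The last expression is Box's approximate number of degrees of freedom [17], familiar from the ANOVA-type statistic [18]. It is thus a rigorous lower bound for the effective number of tests. For $L$ statistics with common correlation $\rho>0$, the corollary gives the exponent $L/(1+(L-1)\rho^2)$, whereas the inequality of [11] gives $L/(1+(L-1)\rho)$.

## 3 Pairwise Comparisons

Let $\mathcal G$ be a simple graph on $\{1,\dots,k\}$ with $L\ge1$ edges. The $\ell$th edge $\{i,j\}$, $i<j$, stands for the contrast $\mathbf H_\ell\boldsymbol\mu=\mu_i-\mu_j$. A *vertex cover* is a set of groups that contains an endpoint of every edge. We write $v=v(\mathcal G)$ for the smallest size of a vertex cover.

**Example 1.** Table 1 lists common families. A simple effect compares two cells in the same row or column of a two-way layout.

| Comparisons | $L$ | $v$ |
|---|---|---|
| Many-to-one (Dunnett-type) | $k-1$ | $1$ |
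| All pairs (Tukey-type) | $k(k-1)/2$ | $k-1$ |
| $a$ treatments against $b$ controls | $ab$ | $\min\{a,b\}$ |
| Successive groups | $k-1$ | $\lfloor k/2\rfloor$ |
| Neighbours on a cycle, $k\ge3$ | $k$ | $\lceil k/2\rceil$ |
| All simple effects in an $a\times b$ layout | $ab(a+b-2)/2$ | $ab-\min\{a,b\}$ |

*Table 1: Numbers of hypotheses and vertex cover numbers.*

The next theorem shows that $v$ is exactly the infimum of the effective number of tests.

**Theorem 2.** *Consider the pairwise comparisons of any graph $\mathcal G$ in the model of Section 2.1.*

*(i) For every $\boldsymbol\Sigma$, we have $m(\boldsymbol\Sigma)\ge v$. Hence, for all $z>0$ and $\alpha\in(0,1)$,*

$$
P\big(\max_\ell|\xi_\ell|\le z\big)\le(2\Phi(z)-1)^v\qquad\text{and}\qquad\beta(\alpha,\boldsymbol\Sigma)\le1-(1-\alpha)^{1/v}.
$$

*(ii) Both bounds are the suprema over the model. They are approached with identical survival distributions in all groups, either by varying only the allocation or by varying only the censoring in a balanced design.*

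By (2), the largest factor by which the local level can exceed the Bonferroni level is essentially $L/v$. For the all-pairs comparisons of four groups simulated in [1], with $\alpha=5\%$, the Bonferroni level is $0.0083$ and the supremum of the local level is $0.0170$. The corresponding critical values are $2.638$ and $2.388$. Asymptotically, no survival or censoring pattern can therefore shorten the Bonferroni intervals by more than about $9.5\%$.

**Relation to earlier bounds.** Some graphs are within reach of existing tools. Disjoint edges give independent statistics, so König's theorem settles bipartite graphs. For the complete graph, the weights $(\sigma_i^{-2}+\sigma_j^{-2})/\sum_h\sigma_h^{-2}$ make $\mathbf M$ a projection of rank $k-1$, so the inequality of [11] suffices. That case may also be implicit in Hayter's monotonicity argument [6]. The new content of Theorem 2 is that the formula holds for every graph.

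For the cycle of length five with equal variances, equal weights are optimal by symmetry and convexity. The condition $\mathbf M\preceq\mathbf I$ then allows only the exponent $5-\sqrt5$, which is less than $v=3$. In contrast, $m(\boldsymbol\Sigma)=10/3$.

**The Tukey–Kramer procedure.** Theorem 2 depends on the model only through the Gaussian limit, so it also applies to independent normal means with known variance ratios. Since it holds for all $z$, we may condition on an independent variance estimator with fixed degrees of freedom. The supremum of the simultaneous coverage over all variance ratios is then given by the studentized maximum modulus distribution with $v$ components. With $v=k-1$, this determines how conservative the Tukey–Kramer procedure can be, which is the question raised in [7].

**Contrasts with larger supports.** The restriction to pairs is needed. Take $k=2s$ groups with equal variances and $\mathbf H_\ell\boldsymbol\mu=\sum_{j\ne\ell}(\mu_{2j-1}-\mu_{2j})$ for $\ell\in\{1,\dots,s\}$. At least two groups are needed to meet all these contrasts. However, $\xi_\ell=(\sum_jD_j-D_\ell)/\sqrt{s-1}$ with independent standard normal $D_j$. Thus $\max_\ell|\xi_\ell-\xi_1|\to0$ in probability and $m_{\rm eff}\to1$ as $s\to\infty$.

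## 4 Lower Bounds for Arbitrary Procedures

One might hope to avoid these limits with another estimator, another resampling scheme or a stepwise test. To examine this, let all $\mathbf H_\ell$ be row vectors and fix distributions as in Section 2.1. For $\boldsymbol\theta\in\mathbb R^k$ and large $n$, let $P_{n,\boldsymbol\theta}$ be the law of the data when the censoring is unchanged and $dA_i$ is replaced by $(1+\theta_ig_i/\sqrt n)\,dA_i$, where

$$
g_i(x)=-\frac{\int_x^\tau S_i(t)\,dt}{\kappa_i\,\sigma_i\,y_i(x)}\quad\text{for }x<\tau,\qquad g_i(x)=0\quad\text{for }x\ge\tau .
$$

The resulting RMSTs satisfy $\sqrt n(\boldsymbol\mu_{n,\boldsymbol\theta}-\boldsymbol\mu)\to\boldsymbol\Sigma^{1/2}\boldsymbol\theta$ by Lemma 3 in the supplement. Hence the $\ell$th contrast moves by $|\mathbf a_\ell'\boldsymbol\theta|$ standard errors. We call this number its *standardized effect*. The procedures in the next theorem may be randomized.

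**Theorem 3.** *(i) Let $I_{n,1},\dots,I_{n,L}$ be confidence intervals with*

$$
\liminf_{n\to\infty}P_{n,\boldsymbol\theta}\big(\mathbf H_\ell\boldsymbol\mu_{n,\boldsymbol\theta}\in I_{n,\ell}\text{ for all }\ell\big)\ge1-\alpha\quad\text{for every }\boldsymbol\theta\in\mathbb R^k.
$$

*Suppose that $\sqrt n\,\mathrm{length}(I_{n,\ell})\le2zs_\ell+o_P(1)$ under $P_{n,\mathbf 0}$ for all $\ell$ and a constant $z\ge0$. Then*

$$
2\Phi(-z)\le\beta(\alpha,\boldsymbol\Sigma)\le1-(1-\alpha)^{1/m(\boldsymbol\Sigma)}.
$$

*(ii) Suppose that the global null hypothesis holds under $P_{n,\mathbf 0}$, and let $\varphi_n$ be tests with $\limsup_n\mathbb E_{n,\mathbf 0}\varphi_n\le\alpha$. Let $1<m_0\le m(\boldsymbol\Sigma)$, $0<t<\sqrt{2\log m_0}$ and $d=\sqrt{2\log m_0}-t$. Then there are an index $\ell$ and a vector $\boldsymbol\theta\in\{d\mathbf a_\ell,-d\mathbf a_\ell\}$, at which the $\ell$th contrast has standardized effect $d$, such that*

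$$
\liminf_{n\to\infty}\mathbb E_{n,\boldsymbol\theta}\varphi_n\le\alpha+2\Phi(-t)+\sqrt\alpha\,e^{-t^2/4}.
$$

*For pairwise comparisons, $m(\boldsymbol\Sigma)$ may be replaced by $v$ in both parts.*

By Lemma 3 and contiguity, the intervals of [1] satisfy the assumptions of (i) with $2\Phi(-z)=\beta$. Their common critical value is therefore optimal at every $\boldsymbol\Sigma$. For pairwise comparisons, Theorem 2 gives its infimum over the model.

**Stepwise procedures.** Part (ii) applies to every multiple test that controls the family-wise error rate, including the closed testing extension in [1]. One takes for $\varphi_n$ the indicator that at least one hypothesis is rejected.

The threshold $\sqrt{2\log v}$ is correct to first order for large $v$. Close to the supremum in Theorem 2, the critical value of [1] is below $\sqrt{2\log(v/\alpha)}$, because $2\Phi(-z)<e^{-z^2/2}$ for $z>0$. A standardized effect exceeding this value by $t$ is detected with asymptotic probability at least $\Phi(t)$. The Bonferroni test does the same at every $\boldsymbol\Sigma$ with $L$ in place of $v$. For all-pairs comparisons, $\log L/\log v\to2$ as $k\to\infty$. In this limit, taken after $n\to\infty$, no procedure improves on the Bonferroni detection threshold by more than a factor $\sqrt2$.

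## 5 Application to Factorial and Grand-Mean Hypotheses

The other families considered in [1] are factorial effects and comparisons with the grand mean. For them, a substantial gain requires markedly unequal variances, however many hypotheses are tested. Let $R=\max_i\sigma_i^2/\min_i\sigma_i^2$.

**Proposition 1.** *For every $\alpha$, the following bounds hold.*

*(i) If the matrices $\mathbf H_\ell$, of arbitrary ranks, satisfy $\mathbf H_\ell\mathbf H_j'=\mathbf 0$ for $\ell\ne j$, then*

$$
m_{\rm eff}\ge\frac{L}{1+(\sqrt R-1)^2}.
$$

*(ii) If all $\mathbf H_\ell$ are row vectors and $\mathbf H'\mathbf H$ is a multiple of a projection of rank $r$, then*

$$
m_{\rm eff}\ge\frac{4R}{(1+R)^2}\,r .
$$

Part (i) covers any collection of distinct main effects and interactions in a complete factorial layout. Part (ii) covers the grand-mean contrasts, where $L=k$ and $r=k-1$. It also covers the three effects of a $2\times2$ design, as in the hay fever study of [1], where $L=r=3$. If $R\le2$, part (i) gives $m_{\rm eff}>0.85L$ and part (ii) gives $m_{\rm eff}\ge8r/9$. By (2), the local level for factorial effects at $\alpha=5\%$ is then less than $1.21$ times the Bonferroni level.

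## 6 Discussion

The number of hypotheses alone says little about the benefit of using their exact dependence. For pairwise comparisons, the largest possible gain in the local level is essentially $L/v$, the number of comparisons divided by the smallest number of groups that meet them all. For factorial effects and grand-mean contrasts, the gain stays bounded whenever the variance ratio does.

The statistical results are first-order asymptotic statements about two-sided procedures with fixed $k$. They do not compare resampling methods in small samples. The supremum in Theorem 2 is approached with extremely unequal variances, and the gain at a realistic $\boldsymbol\Sigma$ can be much smaller. We do not claim that Proposition 1 is sharp. The exact supremum of the local level under a bound on $R$ remains open.

---

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

Deleting the indices with $w_\ell=0$ can only increase the left side, so we assume that all weights are positive. Write $\boldsymbol\Pi_\ell=\mathbf U_\ell'\mathbf U_\ell$, where $\mathbf U_\ell\in\mathbb R^{r_\ell\times k}$ has orthonormal rows. Condition (3) enters only through the following lemma.

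**Lemma 1.** *Under (3), every symmetric $k\times k$ matrix $\mathbf J$ satisfies $\sum_\ell w_\ell\|\mathbf U_\ell\mathbf J\mathbf U_\ell'\|^2\le\|\mathbf J\|^2$.*

**Proof of Lemma 1.** Put $\mathbf F_\ell=\boldsymbol\Pi_\ell\mathbf J\boldsymbol\Pi_\ell$ and $\mathbf F=\sum_\ell w_\ell\mathbf F_\ell$. The sum to be bounded is

$$
\gamma=\sum_\ell w_\ell\|\mathbf F_\ell\|^2=\mathrm{tr}(\mathbf J\mathbf F)\le\|\mathbf J\|\,\|\mathbf F\| .
$$

For all $\ell$ and $j$, we have

$$
\mathrm{tr}(\mathbf F_\ell\mathbf F_j)=\mathrm{tr}\big((\mathbf F_\ell\boldsymbol\Pi_j)(\mathbf F_j\boldsymbol\Pi_\ell)\big)\le\tfrac12\|\mathbf F_\ell\boldsymbol\Pi_j\|^2+\tfrac12\|\mathbf F_j\boldsymbol\Pi_\ell\|^2 .
$$

Multiplying by $w_\ell w_j$, summing and using (3) gives

$$
\|\mathbf F\|^2\le\sum_\ell w_\ell\,\mathrm{tr}(\mathbf F_\ell\mathbf M\mathbf F_\ell)=\sum_\ell w_\ell\,\mathrm{tr}(\mathbf F_\ell\boldsymbol\Pi_\ell\mathbf M\boldsymbol\Pi_\ell\mathbf F_\ell)\le\gamma .
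$$

Hence $\gamma\le\|\mathbf J\|\sqrt\gamma$. ∎

Call a function *regular* if it is nonnegative, even, convex and smooth, and each of its derivatives of order at least one is bounded. For a regular $f$ on $\mathbb R^p$, let $\mathcal V(f)=-\log\mathbb Ee^{-f(\mathbf N)}$, where $\mathbf N$ is standard normal in $\mathbb R^p$.

**Lemma 2.** *Assume (3). Let $f_\ell$ be regular on $\mathbb R^{r_\ell}$ and put $f(\mathbf x)=\sum_\ell w_\ell f_\ell(\mathbf U_\ell\mathbf x)$. Then $\sum_\ell w_\ell\mathcal V(f_\ell)\le\mathcal V(f)$.*

**Proof of Lemma 2.** The first two steps recall known constructions [12–14].

*Step 1: a variational identity.* For any regular function $h$ on $\mathbb R^p$, set

$$
u(t,\mathbf x)=-\log\mathbb Ee^{-h(\mathbf x+\sqrt{1-t}\,\mathbf N)},\qquad t\in[0,1].
$$

Each derivative of $e^{-h}$ is bounded by a constant multiple of $e^{-h}$. Thus $u$ is smooth, and its spatial derivatives of order at least one are bounded. The heat equation for $e^{-u}$ becomes

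$$
\partial_tu+\tfrac12\Delta u=\tfrac12|\nabla u|^2. \tag{6}
$$

Let $\mathbf B$ be a Brownian motion for some filtration. Let $\mathbf b$ be a continuous adapted process with $\mathbb E\int_0^1|\mathbf b_t|^2dt<\infty$, and put $\mathbf Y_t=\mathbf B_t+\int_0^t\mathbf b_s\,ds$. Itô's formula and (6) yield

$$
\mathbb Eh(\mathbf Y_1)+\frac12\mathbb E\int_0^1|\mathbf b_t|^2dt=\mathcal V(h)+\frac12\mathbb E\int_0^1|\mathbf b_t+\nabla u(t,\mathbf Y_t)|^2dt . \tag{7}
$$

We will use drifts of the form $\mathbf b_t=-\int_0^t\mathbf J_s\,d\mathbf B_s$ with a bounded progressively measurable matrix process $\mathbf J$. For these, integration by parts and the Itô isometry give

$$
\mathbf Y_1=\int_0^1\big(\mathbf I-(1-t)\mathbf J_t\big)\,d\mathbf B_t,\qquad\mathbb E\int_0^1|\mathbf b_t|^2dt=\int_0^1(1-t)\,\mathbb E\|\mathbf J_t\|^2dt . \tag{8}
$$

*Step 2: the optimal drift for $f$.* Take $h=f$. Let $\mathbf Y$ solve $d\mathbf Y_t=d\mathbf B_t-\nabla u(t,\mathbf Y_t)\,dt$ with $\mathbf Y_0=\mathbf 0$; a solution exists because the drift is Lipschitz. Put $\mathbf b_t=-\nabla u(t,\mathbf Y_t)$ and $\mathbf J_t=\nabla^2u(t,\mathbf Y_t)$.

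Differentiating (6) gives $\partial_t\nabla u+\frac12\Delta\nabla u=(\nabla^2u)\nabla u$, so Itô's formula shows that $d\mathbf b_t=-\mathbf J_t\,d\mathbf B_t$. Since $f$ is even, $\mathbf b_0=\mathbf 0$. With $\boldsymbol\Gamma_t=\mathbf I-(1-t)\mathbf J_t$, equations (7) and (8) give

$$
\mathbf Y_1=\int_0^1\boldsymbol\Gamma_t\,d\mathbf B_t,\qquad\mathcal V(f)=\mathbb Ef(\mathbf Y_1)+\frac12\int_0^1(1-t)\,\mathbb E\|\mathbf J_t\|^2dt . \tag{9}
$$

Convolutions of log-concave functions are log-concave [19], so $u(t,\cdot)$ is convex and $\mathbf J_t\succeq\mathbf 0$. For $t<1$, differentiation under the integral shows that $(1-t)\boldsymbol\Gamma_t$ is the covariance matrix of the density proportional to

$$
\mathbf x\mapsto\exp\Big(-f(\mathbf x)-\frac{|\mathbf x-\mathbf Y_t|^2}{2(1-t)}\Big).
$$

Therefore $\mathbf 0\prec\boldsymbol\Gamma_t\preceq\mathbf I$.

*Step 3: a drift for each $f_\ell$.* Define

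$$
\mathbf Q_t^\ell=(\mathbf U_\ell\boldsymbol\Gamma_t^2\mathbf U_\ell')^{1/2},\qquad\mathbf B_t^\ell=\int_0^t(\mathbf Q_s^\ell)^{-1}\mathbf U_\ell\boldsymbol\Gamma_s\,d\mathbf B_s .
$$

The last integrand has orthonormal rows. By Lévy's characterization, $\mathbf B^\ell$ is a Brownian motion in $\mathbb R^{r_\ell}$ for the same filtration. Moreover, $\mathbf U_\ell\mathbf Y_1=\int_0^1\mathbf Q_t^\ell\,d\mathbf B_t^\ell$.

Next, we have

$$
(\mathbf U_\ell\boldsymbol\Gamma_t\mathbf U_\ell')^2=\mathbf U_\ell\boldsymbol\Gamma_t\boldsymbol\Pi_\ell\boldsymbol\Gamma_t\mathbf U_\ell'\preceq\mathbf U_\ell\boldsymbol\Gamma_t^2\mathbf U_\ell'\preceq\mathbf I .
$$

The matrix square root is operator monotone, so $\mathbf U_\ell\boldsymbol\Gamma_t\mathbf U_\ell'\preceq\mathbf Q_t^\ell\preceq\mathbf I$. For $t<1$, the matrix $\mathbf J_t^\ell=(\mathbf I-\mathbf Q_t^\ell)/(1-t)$ thus satisfies

$$
\mathbf 0\preceq\mathbf J_t^\ell\preceq\mathbf U_\ell\mathbf J_t\mathbf U_\ell' .
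$$

In particular, $\|\mathbf J_t^\ell\|\le\|\mathbf U_\ell\mathbf J_t\mathbf U_\ell'\|$, and $\mathbf J^\ell$ is bounded.

Apply Step 1 to $h=f_\ell$, the Brownian motion $\mathbf B^\ell$ and the drift $-\int_0^t\mathbf J_s^\ell\,d\mathbf B_s^\ell$. By (8), the terminal point is $\int_0^1\mathbf Q_t^\ell\,d\mathbf B_t^\ell=\mathbf U_\ell\mathbf Y_1$. Dropping the nonnegative last term of (7), we obtain

$$
\mathcal V(f_\ell)\le\mathbb Ef_\ell(\mathbf U_\ell\mathbf Y_1)+\frac12\int_0^1(1-t)\,\mathbb E\|\mathbf U_\ell\mathbf J_t\mathbf U_\ell'\|^2dt .
$$

Multiply by $w_\ell$ and sum over $\ell$. By Lemma 1 and (9), the resulting right side is at most $\mathcal V(f)$. ∎

**Proof of Theorem 1.** For $\lambda>0$, the function $\lambda\,\mathrm{dist}(\cdot,\mathbf U_\ell K_\ell)$ is nonnegative, even, convex and Lipschitz. Its convolutions with even, smooth, compactly supported probability densities are regular. They converge to it uniformly as the supports shrink. Hence Lemma 2 gives

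$$
\mathbb E\prod_\ell e^{-\lambda w_\ell\,\mathrm{dist}(\mathbf U_\ell\mathbf Z,\mathbf U_\ell K_\ell)}\le\prod_\ell\Big(\mathbb Ee^{-\lambda\,\mathrm{dist}(\mathbf U_\ell\mathbf Z,\mathbf U_\ell K_\ell)}\Big)^{w_\ell}.
$$

Since the sets are closed, the inequality of the theorem follows by dominated convergence as $\lambda\to\infty$. For the balls of squared radii $q_{\ell,1-\beta}$, it reads $1-\alpha\le(1-\beta)^{\sum_\ell w_\ell}$. This is equivalent to $m_{\rm eff}\ge\sum_\ell w_\ell$. ∎

### A.2 Proof of Corollary 1

Here $\boldsymbol\Pi_\ell=\mathbf a_\ell\mathbf a_\ell'$ and $\|\mathbf M\|^2=\sum_{\ell,j}w_\ell w_j\rho_{\ell j}^2\ge\sum_\ell w_\ell^2$. The function $\mathbf w\mapsto2\sum_\ell w_\ell-\|\mathbf M\|^2$ therefore attains its maximum on $[0,\infty)^L$. Optimizing first along rays shows that this maximum equals $m(\boldsymbol\Sigma)$.

Fix a maximizer $\mathbf w$. The partial derivative in $w_\ell$ is $2-2\mathbf a_\ell'\mathbf M\mathbf a_\ell$, so

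$$
\mathbf a_\ell'\mathbf M\mathbf a_\ell\ge1\ \text{ for all }\ell,\qquad\text{with equality if }w_\ell>0. \tag{10}
$$

Multiplying by $w_\ell$ and summing gives

$$
\|\mathbf M\|^2=\sum_\ell w_\ell=m(\boldsymbol\Sigma). \tag{11}
$$

The equalities in (10) imply (3). Theorem 1 now yields the probability bound and $m_{\rm eff}\ge m(\boldsymbol\Sigma)$. The second inequality in (5) follows by inserting the weights $s_\ell^2$ into (4). ∎

### A.3 Proof of Theorem 2

*(i)* Let $\mathbf M=(M_{ij})$ be the matrix in (10) and (11). We have to show that $\|\mathbf M\|^2\ge v$. Put $x_i=\max\{1-M_{ii},0\}$. Since $M_{ii}\ge0$, we have $M_{ii}^2\ge(1-x_i)^2$.

Let the $\ell$th edge be $\{i,j\}$. As $\boldsymbol\Sigma$ is diagonal, $\mathbf a_\ell$ has exactly two nonzero entries, say $p$ at $i$ and $q$ at $j$, with $p^2+q^2=1$. If $x_i$ and $x_j$ are both positive, then (10) gives

$$
2pqM_{ij}\ge p^2(1-M_{ii})+q^2(1-M_{jj})=p^2x_i+q^2x_j\ge2|pq|\sqrt{x_ix_j}.
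$$

Thus $M_{ij}^2\ge x_ix_j$, and this holds trivially if $x_ix_j=0$. Consequently,

$$
\|\mathbf M\|^2\ge\Lambda(\mathbf x):=\sum_{i=1}^k(1-x_i)^2+2\sum_{\text{edges }\{i,j\}}x_ix_j .
$$

We now show that $\Lambda\ge v$ on $[0,\infty)^k$, using the shifting argument of Motzkin and Straus [20]. Suppose that $x_i,x_j>0$ for some edge $\{i,j\}$. Replace these coordinates by $x_i+t$ and $x_j-t$ with $t\in[-x_i,x_j]$. The coefficient of $t^2$ in $\Lambda$ is $1+1-2=0$, so $\Lambda$ is affine in $t$. At one endpoint of the interval, $\Lambda$ has not increased and one more coordinate vanishes.

After finitely many such steps, every edge has an endpoint whose coordinate is zero. The zero coordinates then form a vertex cover. Each contributes $1$ to $\Lambda$, and all other terms are nonnegative. Hence $m(\boldsymbol\Sigma)=\|\mathbf M\|^2\ge v$, and Corollary 1 gives both bounds.

*(ii)* Relabel the groups so that $\{1,\dots,v\}$ is a vertex cover. Let $\sigma_i^2$ be proportional to $\varepsilon^i$, where $\varepsilon\in(0,1)$. If the $\ell$th edge is $\{i,j\}$ with $i<j$, then $i\le v$ and

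$$
|\xi_\ell|=\frac{|Z_i-\varepsilon^{(j-i)/2}Z_j|}{\sqrt{1+\varepsilon^{j-i}}}\longrightarrow|Z_i|\qquad\text{as }\varepsilon\to0 .
$$

By minimality of the cover, every $i\le v$ has a neighbour $j>v$. Therefore $\max_\ell|\xi_\ell|\to\max_{i\le v}|Z_i|$ almost surely. The limit has the distribution function $(2\Phi(z)-1)^v$, which is continuous and strictly increasing on $[0,\infty)$. So the probabilities and the $(1-\alpha)$-quantiles converge, and $\beta\to1-(1-\alpha)^{1/v}$.

It remains to realize these variances in the survival model. With identical survival and censoring distributions, (1) is proportional to $1/\kappa_i$, and we take $\kappa_i$ proportional to $\varepsilon^{-i}$. Alternatively, take $\kappa_i=1/k$ and let all survival times be uniform on $[\tau/2,2\tau]$. Let $C_{ij}=2\tau$ with probability $\varepsilon^{k-i}$ and $C_{ij}=\tau/4$ otherwise. Then (1) is proportional to $\varepsilon^{i-k}$. ∎

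### A.4 Proof of Theorem 3

We first verify that the local alternatives of Section 4 have a standard Gaussian limit experiment.

**Lemma 3.** *There are statistics $\mathbf Z_n\xrightarrow{d}\mathbf Z$ under $P_{n,\mathbf 0}$ such that, for every $\boldsymbol\theta\in\mathbb R^k$,*

$$
\log\frac{dP_{n,\boldsymbol\theta}}{dP_{n,\mathbf 0}}=\boldsymbol\theta'\mathbf Z_n-\tfrac12|\boldsymbol\theta|^2+o_P(1).
$$

*Furthermore, $\sqrt n(\boldsymbol\mu_{n,\boldsymbol\theta}-\boldsymbol\mu)\to\boldsymbol\Sigma^{1/2}\boldsymbol\theta$, and $\sqrt n(\widehat{\boldsymbol\mu}-\boldsymbol\mu_{n,\boldsymbol\theta})\xrightarrow{d}\boldsymbol\Sigma^{1/2}\mathbf Z$ under $P_{n,\boldsymbol\theta}$.*

**Proof of Lemma 3.** Fix a group and omit its index. On $[0,\tau)$, the functions $g$ and $A$ are bounded and $1-\Delta A\ge S(\tau-)>0$. For small $|\eta|$, the measure $(1+\eta g)\,dA$ is therefore a hazard measure. Its survival function is the product integral

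$$
S_\eta(t)=S(t)\prod_{x\le t,\ x<\tau}\Big(1-\frac{\eta\,g(x)\,dA(x)}{1-\Delta A(x)}\Big).
$$

The likelihood ratio of one observation is $(1+\eta g(X))S_\eta(X-)/S(X-)$ if $\delta=1$ and $S_\eta(X)/S(X)$ if $\delta=0$. Near $\eta=0$, its logarithm has three derivatives in $\eta$ that are bounded uniformly in the observation.

With $N(x)=\delta1\{X\le x\}$, the score at $\eta=0$ is

$$
\zeta=\int_{[0,\tau)}\frac{g(x)}{1-\Delta A(x)}\big(dN(x)-1\{X\ge x\}\,dA(x)\big).
$$

This is an integral against a counting process martingale [21]. It has mean zero and variance $\int_{[0,\tau)}g^2y\,(1-\Delta A)^{-1}dA$, which equals $1/\kappa$ by (1). A Taylor expansion and the central limit theorem give the first claim with $Z_{n,i}=n^{-1/2}\sum_j\zeta_{ij}$.

By Fubini's theorem and (1),

$$
\frac{d}{d\eta}\Big|_{\eta=0}\int_0^\tau S_\eta(t)\,dt=-\int_{[0,\tau)}\Big(\int_x^\tau S(t)\,dt\Big)\frac{g(x)\,dA(x)}{1-\Delta A(x)}=\sigma,
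$$

which is the second claim. Finally, the standard linearization of the Kaplan–Meier estimator [21] shows that the RMST estimator has influence function $\kappa\sigma\zeta$. Thus $\sqrt n(\widehat{\boldsymbol\mu}-\boldsymbol\mu)=\boldsymbol\Sigma^{1/2}\mathbf Z_n+o_P(1)$, and Le Cam's third lemma gives the last claim. ∎

Lemma 3 implies that $P_{n,\boldsymbol\theta}$ and $P_{n,\mathbf 0}$ are mutually contiguous. It also lets us apply two published results. Both cover randomized procedures, because independent randomization leaves likelihood ratios unchanged.

- **(a) Local asymptotic minimax theorem** [22, Theorem 3.11.5]. For every sequence of estimators $\widehat{\boldsymbol\psi}_n$ in $\mathbb R^L$ and every closed convex set $K=-K$,
$$
\sup_{\Theta\subset\mathbb R^k\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\boldsymbol\theta\in\Theta}P_{n,\boldsymbol\theta}\big(\sqrt n(\widehat{\boldsymbol\psi}_n-\mathbf H\boldsymbol\mu_{n,\boldsymbol\theta})\notin K\big)\ge P(\mathbf H\boldsymbol\Sigma^{1/2}\mathbf Z\notin K).
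$$
- **(b) Representation of limiting power functions** [23, Theorem 15.1]. If $\mathbb E_{n,\boldsymbol\theta}\varphi_n$ converges along a subsequence for all $\boldsymbol\theta$ in a finite set, then the limits equal $\mathbb E\varphi(\mathbf Z+\boldsymbol\theta)$ for some measurable $\varphi:\mathbb R^k\to[0,1]$.

**Proof of Theorem 3.** *(i)* Let $\widehat{\boldsymbol\psi}_n$ be the vector of the midpoints of the intervals, with entry zero for an empty or unbounded interval. For $\varepsilon>0$, put

$$
K=\{\mathbf x\in\mathbb R^L:|x_\ell|\le(z+\varepsilon)s_\ell\text{ for all }\ell\}.
$$

By contiguity, the bound on the lengths holds under every $P_{n,\boldsymbol\theta}$. Together with the coverage assumption, this shows that the left side in (a) is at most $\alpha$. Hence $P(\max_\ell|\xi_\ell|>z+\varepsilon)\le\alpha$.

Letting $\varepsilon\to0$, we see that $z$ is at least the $(1-\alpha)$-quantile $\Phi^{-1}(1-\beta/2)$ of $\max_\ell|\xi_\ell|$. This proves $2\Phi(-z)\le\beta$. The second inequality is Corollary 1.

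*(ii)* We use a truncated second moment argument, a standard device in signal detection [24]. Choose a subsequence along which the powers converge at $\mathbf 0$ and at all points $\pm d\mathbf a_\ell$. Let $\varphi$ be the test provided by (b), so that $\mathbb E\varphi(\mathbf Z)\le\alpha$.

Take the weights in (11) and put $\pi_\ell=w_\ell/m(\boldsymbol\Sigma)$. Then

$$
\sum_\ell\pi_\ell=1,\qquad\sum_{\ell,j}\pi_\ell\pi_j\rho_{\ell j}^2=\frac1{m(\boldsymbol\Sigma)}\le\frac1{m_0}.
$$

Give each of the points $\pm d\mathbf a_\ell$ the weight $\pi_\ell/2$. The average limiting power is

$$
\mathbb E\Big[\varphi(\mathbf Z)\sum_\ell\pi_\ell\,h(\xi_\ell)\Big],\qquad\text{where }h(x)=e^{-d^2/2}\cosh(d\,x).
$$

Let $h_0(x)=h(x)1\{|x|\le d+t\}$. Replacing $h$ by $h_0$ lowers this average by at most

$$
\mathbb E(h-h_0)(\xi_1)=P(|\xi_1+d|>d+t)\le2\Phi(-t).
$$

Moreover, $\mathbb Eh_0(\xi_1)\le1$. Since $(d+t)^2=2\log m_0$, it follows that

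$$
\mathbb Eh_0(\xi_1)^2\le\sup h_0\le e^{d(d+t)-d^2/2}=m_0e^{-t^2/2}.
$$

As $h_0$ is even, its Hermite expansion contains only even degrees. Mehler's formula therefore gives $\mathrm{Cov}(h_0(\xi_\ell),h_0(\xi_j))\le\rho_{\ell j}^2\,\mathrm{Var}\,h_0(\xi_1)$. The variable $\Psi=\sum_\ell\pi_\ell h_0(\xi_\ell)$ thus has mean at most $1$ and variance at most $e^{-t^2/2}$. Using $\mathrm{Var}\,\varphi(\mathbf Z)\le\mathbb E\varphi(\mathbf Z)\le\alpha$, we get

$$
\mathbb E[\varphi(\mathbf Z)\Psi]\le\mathbb E\varphi(\mathbf Z)\,\mathbb E\Psi+\sqrt{\mathrm{Var}\,\varphi(\mathbf Z)\,\mathrm{Var}\,\Psi}\le\alpha+\sqrt\alpha\,e^{-t^2/4}.
$$

At one of the points, the limiting power is at most the average, and it bounds the limit inferior of the full sequence from above. This proves (ii). The last sentence of the theorem follows from Theorem 2(i). ∎

### A.5 Proof of Proposition 1

Rescaling $\boldsymbol\Sigma$ does not change the projections, so we assume $\mathbf I\preceq\boldsymbol\Sigma\preceq R\mathbf I$.

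*(i)* Replace the rows of each $\mathbf H_\ell$ by an orthonormal basis of its row space, which leaves $\boldsymbol\Pi_\ell$ unchanged. The stacked matrix $\mathbf H$ then has orthonormal rows. Hence $\mathbf V=\mathbf H\boldsymbol\Sigma\mathbf H'$ satisfies $\mathbf I\preceq\mathbf V\preceq R\mathbf I$, and so

$$
\mathbf V^2\preceq(1+R)\mathbf V-R\mathbf I .
$$

Denote the blocks of $\mathbf V$ by $\mathbf V_{\ell j}$ and put $\mathbf D_\ell=\mathbf V_{\ell\ell}\succeq\mathbf I$. We may take $\mathbf U_\ell=\mathbf D_\ell^{-1/2}\mathbf H_\ell\boldsymbol\Sigma^{1/2}$. Then

$$
\begin{aligned}
\sum_j\mathbf U_\ell\boldsymbol\Pi_j\mathbf U_\ell'
&=\mathbf I+\mathbf D_\ell^{-1/2}\Big(\sum_{j\ne\ell}\mathbf V_{\ell j}\mathbf D_j^{-1}\mathbf V_{j\ell}\Big)\mathbf D_\ell^{-1/2}\\
&\preceq\mathbf I+\mathbf D_\ell^{-1/2}\big((\mathbf V^2)_{\ell\ell}-\mathbf D_\ell^2\big)\mathbf D_\ell^{-1/2}\\
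&\preceq(2+R)\mathbf I-R\mathbf D_\ell^{-1}-\mathbf D_\ell\ \preceq\ (2+R-2\sqrt R)\,\mathbf I .
\end{aligned}
$$

Thus (3) holds with all weights equal to $1/(1+(\sqrt R-1)^2)$, and Theorem 1 applies.

*(ii)* Rescale $\mathbf H$ so that $\mathbf P=\mathbf H'\mathbf H$ is a projection. The nonzero eigenvalues $\lambda_1,\dots,\lambda_r$ of $\mathbf H\boldsymbol\Sigma\mathbf H'$ are those of $\mathbf P\boldsymbol\Sigma\mathbf P$, so they lie in $[1,R]$. As in the usual proof of Kantorovich's inequality, summing $(\lambda_i-1)(R-\lambda_i)\ge0$ gives

$$
(1+R)\sum_i\lambda_i\ge\sum_i\lambda_i^2+rR\ge2\Big(rR\sum_i\lambda_i^2\Big)^{1/2}.
$$

Hence $(\sum_i\lambda_i)^2/\sum_i\lambda_i^2\ge4Rr/(1+R)^2$, and (5) completes the proof. ∎
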